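# Rigidity of Volume-Preserving Optimal Mass Transport with an Area-Preserving Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume-preserving optimal mass transport (OMT) map from a solid onto the unit ball has been computed in two stages. The boundary is mapped by an area-preserving OMT map, and the interior is then optimized with the boundary frozen. We ask for which solids the first stage gives the correct boundary values, and we prove that among smooth convex solids this happens only for the ball. If the OMT map is smooth up to the boundary, convexity can be replaced by an explicit upper bound on the principal curvatures. The proof rests on an exact integral identity for the Monge–Ampère equation. The identity also bounds the isoperimetric deficit of a convex solid by the Dirichlet energy of its boundary stretch factor. For the nonround solids covered, the frozen-boundary problem has no continuous minimizer, and the best $\Lambda$-Lipschitz maps miss the optimal cost by an amount of exact order $1/\Lambda$. In the plane, rigidity needs no curvature hypothesis, but it fails for a family of domains with two cusps.

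**Key words.** optimal mass transport, volume-preserving parameterization, area-preserving parameterization, stretch factor, overdetermined problem

**MSC codes.** 49Q22, 35J96, 35N25, 65D18

## 1. Introduction

A volume-preserving parameterization identifies a solid $\mathcal M\subset\mathbb R^3$ with the unit ball $\mathbb B^3$ without changing local volumes. It is used to place irregular data, such as brain images, on a standard domain. Such maps are far from unique, and Huang, Liao, Lin, Yueh and Yau [11] select one by minimizing the transport cost
$$\mathcal C(f)=\int_{\mathcal M}|\mathbf x-f(\mathbf x)|^2 .$$
Their VOMT algorithm [11, Section 5] first computes an area-preserving OMT map from $\partial\mathcal M$ to the sphere. It then lowers $\mathcal C$ while keeping this boundary map, up to rotation. A boundary-then-interior splitting is also used for the $n$-dimensional stretch energy [18], whereas the method of [14] lets boundary vertices glide along the sphere.

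The OMT map of the solid, however, is determined without any prescribed boundary values [3]. Transport between the two surfaces is a separate problem, whose solution may even be two-valued [10]. This raises a question that seems not to have been considered: *for which solids is the boundary of the optimal map the optimal map of the boundaries?*

We show that this is an overdetermined problem in the spirit of Serrin [16], namely
$$\det D^2u=1\ \text{ in }\mathcal M,\qquad |\nabla u|=1\ \text{ and }\ |D^2u\,\nabla u|=\text{const}\ \text{ on }\partial\mathcal M. \tag{1.1}$$
The closest earlier result is due to Brandolini, Nitsch, Salani and Trombetti [2]. They characterize the ball when the last condition in (1.1) is replaced by $u=0$; see [1, 6, 20] for related problems. The Dirichlet condition makes $\nabla u$ normal to the boundary from the outset. In (1.1) the angle between $\nabla u$ and the normal is unknown, and showing that it vanishes is the main difficulty. We know of no earlier rigidity result in which the boundary Jacobian is prescribed instead of the boundary values of $u$.

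We make three contributions.

1. We prove an exact integral identity for the OMT map onto $\mathbb B^3$ (Theorem 3.2). It shows that the ball is the only smooth convex solid whose two OMT maps agree. It also covers nonconvex solids with a smooth OMT map and principal curvatures at most $|\partial\mathcal M|/|\mathcal M|$ (Theorem 4.1).
2. We quantify the disagreement, through a reverse isoperimetric inequality of optimal order (Theorem 4.2) and through the exact order of the cost lost by freezing the boundary (Theorem 5.1).
3. In the plane, we prove rigidity without curvature hypotheses (Theorem 6.1). We also construct cusped domains, of arbitrarily large perimeter, for which the two OMT maps do agree (Theorem 6.2).

All results concern the continuous problem with uniform density, which the mesh computation approximates.

Section 2 introduces the boundary stretch factor, and Section 3 derives the identity. Section 4 proves rigidity and stability. Section 5 treats the frozen-boundary problem, Section 6 treats planar domains, and Section 7 states what remains open.

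The following notation is used throughout.

- Bold letters are column vectors, and $|\cdot|$ applied to a matrix is the Frobenius norm.
- $\Sigma=\partial\mathcal M$ has outer unit normal $\mathbf n$ and shape operator $A=d\mathbf n$. Thus $A\ge0$ when $\mathcal M$ is convex.
- $\kappa$ is the maximum of the principal curvatures over $\Sigma$.
- $|\mathcal M|$ and $|\Sigma|$ denote volume and area, and integrals are taken with respect to these measures.
- $\nabla_\Sigma$ and $\operatorname{div}_\Sigma$ are the gradient and divergence on $\Sigma$.

## 2. OMT map and boundary stretch factor

Let $\mathcal M$ be the closure of a bounded domain with smooth boundary, scaled so that $|\mathcal M|=4\pi/3$. A map $\mathcal M\to\mathbb B^3$ is *volume-preserving* if it pushes volume forward to volume. A map $\Sigma\to\mathbb S^2$ is *area-preserving* if it pushes normalized area forward to normalized area. An *area-preserving OMT map* minimizes $\int_\Sigma|\mathbf x-g(\mathbf x)|^2$ among area-preserving maps $g$.

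By Brenier's theorem [3], $\mathcal C$ has an almost everywhere unique volume-preserving minimizer $f^*$. It is the only volume-preserving map of the form $\nabla u$ with $u$ convex. We call $\mathcal M$ *regular* if $f^*$ is a smooth diffeomorphism from $\mathcal M$ onto the closed ball.

Every smooth convex solid is regular. Indeed, between bounded convex $C^{1,1}$ domains one has $u\in C^{2,\beta}$ up to the boundary [5, Theorem 1.1]; the uniformly convex case is in [4, 19]. The boundary condition $|\nabla u|^2=1$ is strictly oblique by (2.1) below, so Schauder theory gives higher regularity.

In Sections 2–5, $\mathcal M$ is regular. We write
$$\mathbf y=\nabla u,\qquad H=D^2u,\qquad w=\tfrac12|\mathbf y|^2,$$
so that $H>0$ and $\det H=1$. In analogy with the stretch factor of [11], the *boundary stretch factor* $\sigma$ is the ratio of the area element of $\Sigma$ to that of its image under $f^*$. We regard $\sigma$ as a function on $\Sigma$ or on $\mathbb S^2$, as convenient.

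The function $w$ takes its maximum value $\frac12$ on all of $\Sigma$, so $\nabla w=H\mathbf y$ is a positive multiple of $\mathbf n$ there. The area Jacobian of $f^*|_\Sigma$ is $|H^{-1}\mathbf n|=1/|H\mathbf y|$. Therefore
$$H\mathbf y=\sigma\mathbf n,\qquad s:=\mathbf y\cdot\mathbf n=\frac{\mathbf y^\top H\mathbf y}{\sigma}>0\qquad\text{on }\Sigma. \tag{2.1}$$

**Lemma 2.1.** *There is a constant $C_0\ge1$ such that every volume-preserving $f$ satisfies*
$$C_0^{-1}\|f-f^*\|_{L^2}^2\le\mathcal C(f)-\mathcal C(f^*)\le C_0\|f-f^*\|_{L^2}^2. \tag{2.2}$$
*Moreover, $f^*|_\Sigma$ is an area-preserving OMT map if and only if $\sigma$ is constant.*

*Proof.* The inverse of $f^*$ has the symmetric positive definite Jacobian $H^{-1}$. It is therefore the gradient of a smooth uniformly convex function $v$ on $\mathbb B^3$. Since $f$ and $f^*$ have the same distribution,
$$\mathcal C(f)-\mathcal C(f^*)=2\int_{\mathcal M}\big[v(f)-v(f^*)-\nabla v(f^*)\cdot(f-f^*)\big],$$
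and Taylor's formula gives (2.2). The map $f^*|_\Sigma$ is area-preserving exactly when $\sigma$ is constant. In that case the same computation on $\Sigma$ shows that it is optimal. ∎

By (2.1) and Lemma 2.1, the two OMT maps agree exactly when $u$ solves (1.1).

## 3. An integral identity for the boundary stretch factor

On $\Sigma$, write $s=\cos\alpha$ with $0\le\alpha<\pi/2$, and define a tangent field $\mathbf t$ by
$$\mathbf y=s(\mathbf t+\mathbf n).$$
At each point, choose an orthonormal tangent basis $\mathbf e_1,\mathbf e_2$ with $\mathbf t=\tan\alpha\,\mathbf e_1$. This basis is never differentiated. Let $G>0$ be the tangential block of $H$, and extend $G^{-1}$ by zero in the normal direction. By (2.1), in the basis $\mathbf e_1,\mathbf e_2,\mathbf n$,
$$H=\begin{bmatrix}G&-G\mathbf t\\-\mathbf t^\top G&\ \mathbf t^\top G\mathbf t+\sigma/s\end{bmatrix},\qquad H^{-1}=G^{-1}+\frac s\sigma(\mathbf t+\mathbf n)(\mathbf t+\mathbf n)^\top. \tag{3.1}$$
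Define the positive definite matrices
$$K=\begin{bmatrix}G_{11}/s^2&G_{12}/s\\G_{12}/s&G_{22}\end{bmatrix},\qquad N=\begin{bmatrix}s&0\\0&1/s\end{bmatrix}.$$
From (3.1), $\det H=1$ and $1+\tan^2\alpha=s^{-2}$, we obtain
$$\begin{aligned}
\det K&=\frac1{s\sigma},&\operatorname{tr}K&=\operatorname{tr}G+\mathbf t^\top G\mathbf t,\\
\operatorname{tr}H&=\operatorname{tr}K+\frac\sigma s,\qquad&|H|^2&=|K|^2+\frac{2\sigma}s\,\mathbf t^\top G\mathbf t+\frac{\sigma^2}{s^2}.
\end{aligned}\tag{3.2}$$
Finally, set
$$q=\frac{|K-\sigma N|^2}{\sigma},\qquad \rho=q+\sigma\sin^2\alpha,\qquad \mathbf z=sG^{-1}\mathbf t. \tag{3.3}$$

### 3.1. Two divergence formulas on the boundary

**Lemma 3.1.** *Let $\phi$ be a smooth function of $s\in(0,1]$. Then*
$$\operatorname{div}_\Sigma(\phi\,\mathbf t)=\frac{d(\phi\tan\alpha)}{d\alpha}\,(sK_{11}-A_{11})+\phi\Big(\frac{K_{22}}s-A_{22}\Big), \tag{3.4}$$
$$\operatorname{div}_\Sigma(\sigma\mathbf z)=\sigma\Big(1+\frac1{s^2}-\frac{\operatorname{tr}(G^{-1}A)}s\Big)+2\,\mathbf z\cdot\nabla_\Sigma\sigma. \tag{3.5}$$

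*Proof.* For a tangent vector $\boldsymbol\xi$, (3.1) gives
$$\partial_{\boldsymbol\xi}\mathbf y=H\boldsymbol\xi=G\boldsymbol\xi-(\mathbf t^\top G\boldsymbol\xi)\,\mathbf n.$$
Hence $s\mathbf t=\mathbf y-s\mathbf n$ has covariant derivative $G-sA$, and $\nabla_\Sigma s=-(G-sA)\mathbf t$. It follows that
$$\operatorname{div}_\Sigma(\phi\mathbf t)=\frac\phi s\operatorname{tr}(G-sA)-s\,\frac{d}{ds}\Big(\frac\phi s\Big)\tan^2\alpha\,(G_{11}-sA_{11}).$$
This is (3.4), because $d(\phi\tan\alpha)/d\alpha=\phi/s^2-s\phi'(s)\tan^2\alpha$.

For (3.5), the differential of $f^*|_\Sigma$ maps $\mathbf z$ to the tangent field $\mathbf w=H\mathbf z=\mathbf y-\mathbf n/s$ on $\mathbb S^2$. By change of variables,
$$\operatorname{div}_\Sigma(\mathbf z/\sigma)=\sigma^{-1}\operatorname{div}_{\mathbb S^2}\mathbf w.$$
Let $\Pi=I-\mathbf y\mathbf y^\top$. The basis of $\mathbf y^\perp$ dual to $\{H\mathbf e_i\}$ is $\{\Pi G^{-1}\mathbf e_i\}$, so
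$$\operatorname{div}_{\mathbb S^2}\mathbf w=\sum_{i=1}^2G^{-1}\mathbf e_i\cdot\Pi\,\partial_{\mathbf e_i}\mathbf w .$$
We have
$$\partial_{\boldsymbol\xi}\mathbf w=H\boldsymbol\xi-\frac{A\boldsymbol\xi}s+\frac{\partial_{\boldsymbol\xi}s}{s^2}\,\mathbf n,\qquad \mathbf y\cdot\partial_{\boldsymbol\xi}\mathbf w=-\mathbf w\cdot H\boldsymbol\xi=-\frac{\mathbf t^\top G\boldsymbol\xi}s .$$
Thus the component of $\Pi\,\partial_{\boldsymbol\xi}\mathbf w$ tangent to $\Sigma$ is $(G-A/s+\mathbf t\mathbf t^\top G)\boldsymbol\xi$. Consequently,
$$\operatorname{div}_{\mathbb S^2}\mathbf w=2+\tan^2\alpha-\frac{\operatorname{tr}(G^{-1}A)}s .$$
Writing $\sigma\mathbf z=\sigma^2(\mathbf z/\sigma)$ gives (3.5). ∎

### 3.2. The identity

The matrix $H^{-1}$ is the cofactor matrix of $H$, so it is divergence-free. The linearized Monge–Ampère operator is therefore
$$L=\operatorname{tr}(H^{-1}D^2\,\cdot\,)=\operatorname{div}(H^{-1}\nabla\,\cdot\,).$$
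Differentiating $\log\det H=0$ once and twice gives $L\mathbf y=\mathbf 0$ and
$$Lw=\Delta u,\qquad L\Delta u=Q:=\sum_{k=1}^3\big|H^{-1/2}(\partial_kH)H^{-1/2}\big|^2\ge0. \tag{3.6}$$

These formulas are classical. Kolesnikov [13] integrates the analogue of the second one for measures on the whole space. We integrate it over $\mathcal M$, in the manner of Reilly [15], and compute the boundary term by differentiating the boundary condition, as in Urbas [19]. The new point is that Lemma 3.1 removes all but one of the resulting curvature terms, and that in dimension three the remainder is a sum of squares.

**Theorem 3.2.** *Every regular solid satisfies*
$$\int_{\mathcal M}Q+\int_\Sigma\big(\rho+2\,\mathbf t^\top A\mathbf t\big)=-2\int_\Sigma\Big(\mathbf z+\frac{\mathbf t}\sigma\Big)\cdot\nabla_\Sigma\sigma . \tag{3.7}$$

*Proof.* We have $H^{-1}\mathbf n=\mathbf y/\sigma$ and $\mathbf y\cdot\nabla\Delta u=\Delta w-|H|^2$. By (3.6) and the divergence theorem,
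$$\int_{\mathcal M}Q=\int_\Sigma F,\qquad F=\frac{\Delta w-|H|^2}{\sigma}.$$
Differentiating $\nabla w=\sigma\mathbf n$ along $\Sigma$ gives $D^2w\,\boldsymbol\xi=\sigma A\boldsymbol\xi+(\partial_{\boldsymbol\xi}\sigma)\mathbf n$. Hence $\Delta w=\sigma\operatorname{tr}A+w_{\mathbf{nn}}$. By (3.1), the equation $Lw=\operatorname{tr}H$ reads
$$\operatorname{tr}H=\sigma\operatorname{tr}(G^{-1}A)+\frac s\sigma\big(\sigma\,\mathbf t^\top A\mathbf t+2\,\mathbf t\cdot\nabla_\Sigma\sigma+w_{\mathbf{nn}}\big).$$
Eliminating $w_{\mathbf{nn}}$ and using (3.2), we find
$$F=\operatorname{tr}A-\frac\sigma s\operatorname{tr}(G^{-1}A)-\mathbf t^\top A\mathbf t-\frac2\sigma\,\mathbf t\cdot\nabla_\Sigma\sigma+\frac{\operatorname{tr}K-2\,\mathbf t^\top G\mathbf t}s-\frac{|K|^2}\sigma .$$
Formula (3.4) with $\phi=1$ gives
$$\operatorname{tr}A=\frac{\operatorname{tr}K}s-\mathbf t^\top A\mathbf t-\operatorname{div}_\Sigma\mathbf t .$$
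We substitute this for the first term of $F$ and use (3.5) for the second. The result is
$$\begin{aligned}F={}&\operatorname{div}_\Sigma(\sigma\mathbf z-\mathbf t)-2\,\mathbf t^\top A\mathbf t-2\Big(\mathbf z+\frac{\mathbf t}\sigma\Big)\cdot\nabla_\Sigma\sigma\\
&+\frac{2\operatorname{tr}G}s-\frac{|K|^2}\sigma-\sigma\Big(1+\frac1{s^2}\Big).\end{aligned}$$
Since $\operatorname{tr}G/s=\operatorname{tr}(KN)$ and $|N|^2=s^2+s^{-2}$, the second line equals $-q-\sigma(1-s^2)=-\rho$. Integration over $\Sigma$ proves (3.7). ∎

## 4. Volume-preserving OMT vs. area-preserving OMT

### 4.1. Rigidity of the ball

**Theorem 4.1.** *Let $\mathcal M$ be a smooth solid satisfying one of the following conditions:*

*(i) $\mathcal M$ is convex;*

*(ii) $\mathcal M$ is regular and $\kappa\le|\Sigma|/|\mathcal M|$.*

*Then $f^*|_\Sigma$ is area-preserving, equivalently an area-preserving OMT map, if and only if $\mathcal M$ is a ball.*

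Condition (ii) places no lower bound on the curvatures. By the isoperimetric inequality, $|\Sigma|/|\mathcal M|\ge3$. The curvature bound therefore holds whenever a ball of radius $1/3$ can touch every point of $\Sigma$ from inside.

*Proof.* For a ball, $f^*$ is a translation. Conversely, let $\sigma$ be constant. Then $3\sigma=3|\Sigma|/4\pi=|\Sigma|/|\mathcal M|$, and (3.7) becomes
$$\int_{\mathcal M}Q+\int_\Sigma\big(q+\sigma\sin^2\alpha+2\,\mathbf t^\top A\mathbf t\big)=0. \tag{4.1}$$
We first show that $\alpha\equiv0$. In case (i) this is immediate, since every term of (4.1) is nonnegative.

In case (ii), put $r=\alpha\cot\alpha$ and $\phi=2(1-r)$. These are even analytic functions of $\alpha$, and hence smooth functions of $s$. We have $s\le r\le1$, with $r=1$ only at $\alpha=0$. Since $d(\phi\tan\alpha)/d\alpha=2\tan^2\alpha$, integration of (3.4) gives
$$\int_\Sigma2\,\mathbf t^\top A\mathbf t=\int_\Sigma\Big(2s\tan^2\alpha\,K_{11}+\frac\phi sK_{22}-\phi A_{22}\Big). \tag{4.2}$$
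Insert this into (4.1), discard $Q$ and the off-diagonal part of $q$, and use $A_{22}\le3\sigma$. We obtain
$$\int_\Sigma\big[\sigma\sin^2\alpha+P_1+P_2-6\sigma(1-r)\big]\le0, \tag{4.3}$$
where
$$P_1=\frac{(K_{11}-\sigma s)^2}\sigma+2s\tan^2\alpha\,K_{11},\qquad P_2=\frac{(K_{22}-\sigma/s)^2}\sigma+\frac\phi sK_{22}.$$

Let $m=\min\{\tan^2\alpha,1\}$. As $K_{11}>0$, replacing $\tan^2\alpha$ by $m$ does not increase $P_1$. Minimizing the two quadratics then gives
$$P_1\ge\sigma s^2(2m-m^2)\ge\sigma\min\{\sin^2\alpha,s^2\},\qquad P_2\ge\sigma\,\frac{1-r^2}{s^2}\ge\sigma(r^{-2}-1).$$
Using also $\sin^2\alpha\ge1-r^2$, we get
$$\sigma\sin^2\alpha+P_1+P_2\ge\sigma\min\big\{(1-r^2)(2+r^{-2}),\ r^{-2}\big\}.$$

For $0<r<1$, both entries of this minimum exceed $6(1-r)$. The first equals $(1-r)(2+2r+r^{-1}+r^{-2})$, and $2r+r^{-1}+r^{-2}\ge4r^{-1/4}>4$. For the second, $r^2(1-r)\le4/27<1/6$. Thus the integrand in (4.3) is nonnegative, and it is positive wherever $\alpha>0$. Hence $\alpha\equiv0$.

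In both cases, (4.1) now gives $Q\equiv0$ and $q\equiv0$. So $H$ is constant and $K=\sigma I$. Then $\sigma^2=\det K=1/\sigma$, so $\sigma=1$, and $H=I$ by (3.1). Therefore $f^*$ is a translation and $\mathcal M$ is a ball. ∎

### 4.2. A reverse isoperimetric inequality

The right-hand side of (3.7) turns the rigidity of convex solids into an estimate. The constant does not depend on any bound for $H$ or for the angle $\alpha$.

**Theorem 4.2.** *Every smooth convex solid of volume $4\pi/3$ satisfies*
$$|\Sigma|-4\pi\le200\,(1+\kappa)\int_{\mathbb S^2}|\nabla_{\mathbb S^2}\sigma|^2 . \tag{4.4}$$

*Proof.* Put
$$\mathcal E=\int_\Sigma(\rho+2\,\mathbf t^\top A\mathbf t),\qquad \gamma^2=\int_{\mathbb S^2}|\nabla_{\mathbb S^2}\sigma|^2=\int_\Sigma\sigma^{-1}|\nabla_{\mathbb S^2}\sigma|^2 .$$
We first observe that
$$\sin^2\alpha\le2\rho. \tag{4.5}$$
This is clear if $\sigma\ge\frac12$, so let $\sigma<\frac12$. If $K_{11}\ge1$, then $K_{11}-\sigma s\ge\frac12$. If $K_{11}<1$, then $K_{22}\ge\det K=1/(s\sigma)$, so $K_{22}-\sigma/s\ge\frac32$. In both cases $q\ge\frac12$, which proves (4.5).

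*Step 1: $\mathcal E\le40(1+\kappa)\gamma^2$.* Take $\phi=\sin^2\alpha$ in (3.4). Then $d(\phi\tan\alpha)/d\alpha=(1+2s^2)\tan^2\alpha$. Since $K_{11}>0$ and $A\ge0$,
$$\int_\Sigma\frac{\sin^2\alpha}sK_{22}\le\int_\Sigma\big(3\,\mathbf t^\top A\mathbf t+\kappa\sin^2\alpha\big).$$
Because $K_{22}\ge\sigma/s-\sqrt{\sigma q}$, the left integrand is at least $\frac12\sigma\tan^2\alpha-\frac12q$. Together with (4.5), this gives
$$\int_\Sigma\sigma\tan^2\alpha\le(3+4\kappa)\,\mathcal E .$$

Next, $|H\mathbf z|=\tan\alpha$, and (3.1) gives
$$|H\mathbf t|^2=\sin^2\alpha\,(K_{11}^2+K_{12}^2)\le\sin^2\alpha\,\big(\sigma s+\sqrt{\sigma q}\big)^2\le2\sigma\rho .$$
For tangent $\boldsymbol\xi$ we have $\boldsymbol\xi\cdot\nabla_\Sigma\sigma=H\boldsymbol\xi\cdot\nabla_{\mathbb S^2}\sigma$. By (3.7) and the Cauchy–Schwarz inequality,
$$\mathcal E\le2\gamma\big(\sqrt{3+4\kappa}+\sqrt2\big)\sqrt{\mathcal E}.$$
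Hence $\mathcal E\le8(5+4\kappa)\gamma^2$.

*Step 2: $|\Sigma|-4\pi\le5\mathcal E$.* Let $\Phi=\Delta u-3$, which is nonnegative since $\det H=1$. As in the transport proof of the isoperimetric inequality (see [9]), the divergence theorem gives
$$|\Sigma|-4\pi=\int_\Sigma(1-s)+\int_{\mathcal M}\Phi . \tag{4.6}$$
Green's formula for $L$, applied to $\Phi$ and $\frac12-w\ge0$, gives
$$\int_\Sigma s\Phi=\int_{\mathcal M}\big[(\tfrac12-w)Q+\Phi\,\Delta u\big]\ge3\int_{\mathcal M}\Phi . \tag{4.7}$$

Let $\mu_1\le\mu_2$ be the eigenvalues of $K$, and let $\mu_0=s\sigma$. By (3.2), $\mu_0\mu_1\mu_2=1$ and
$$s\Phi=s(\mu_0+\mu_1+\mu_2-3)+\sigma\sin^2\alpha .$$
Popoviciu's inequality for the exponential function gives $\sum_i\mu_i+3\ge2\sum_{i<j}\sqrt{\mu_i\mu_j}$. Therefore
$$\mu_0+\mu_1+\mu_2-3\le\sum_{i<j}(\sqrt{\mu_i}-\sqrt{\mu_j})^2\le3\sum_{i=1}^2(\sqrt{\mu_i}-\sqrt{\mu_0})^2 .$$
Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, and inserting $\sqrt{\sigma/s}$ in the term $i=2$, we get
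$$s\sum_{i=1}^2(\sqrt{\mu_i}-\sqrt{\mu_0})^2\le\frac{(\mu_1-\sigma s)^2+2(\mu_2-\sigma/s)^2}\sigma+2\sigma(1-s)^2\le2\rho .$$
The last step uses the Hoffman–Wielandt inequality for $K$ and $\sigma N$. Hence $s\Phi\le7\rho$. By (4.5)–(4.7),
$$|\Sigma|-4\pi\le\Big(2+\frac73\Big)\int_\Sigma\rho\le5\mathcal E .$$
Steps 1 and 2 prove (4.4). ∎

**Remark 4.3.** The order of (4.4) is optimal. Let $E\ne0$ be symmetric and traceless, and consider the ellipsoid with $H=\exp(\varepsilon E)$. Put $Y=\mathbf y^\top E\mathbf y$ and $J=\varepsilon^2\int_{\mathbb S^2}Y^2$. Then $\sigma=|H\mathbf y|$, and up to $O(\varepsilon^3)$,
$$|\Sigma|-4\pi=2J,\qquad \int_{\mathbb S^2}|\nabla_{\mathbb S^2}\sigma|^2=6J .$$
This example also checks (3.7). Here $Q=0$, and to the same order the integrals of $q$, $\sigma\sin^2\alpha$ and $2\,\mathbf t^\top A\mathbf t$ are $\frac{15}2J$, $\frac32J$ and $3J$. The right-hand side is $12J$.

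## 5. Transport cost with a fixed area-preserving boundary

We now measure what is lost by freezing the boundary. For a map $g:\Sigma\to\mathbb S^2$, let $\mathscr F(g,\Lambda)$ be the set of volume-preserving homeomorphisms $f:\mathcal M\to\mathbb B^3$ with $f|_\Sigma=g$ and Lipschitz constant at most $\Lambda$.

**Theorem 5.1.** *Let $\mathcal M$ satisfy (i) or (ii) of Theorem 4.1, and suppose that it is not a ball. Let $g$ be an area- and orientation-preserving smooth diffeomorphism. Then there are constants $c_1(\mathcal M)>0$ and $c_2(\mathcal M,g)$ such that, for all large $\Lambda$,*
$$\frac{c_1}\Lambda\le\inf_{f\in\mathscr F(g,\Lambda)}\mathcal C(f)-\mathcal C(f^*)\le\frac{c_2}\Lambda .$$
*Among continuous volume-preserving maps with boundary values $g$, the infimum of $\mathcal C$ is $\mathcal C(f^*)$, and it is not attained.*

*Proof.* By Theorem 4.1, $\sigma$ is not constant. Let $\chi$ be a positive multiple of $\sigma-|\Sigma|/4\pi$ that is $1$-Lipschitz on $\mathbb S^2$ for the Euclidean distance. Then $\int_\Sigma\chi(g)=0$, whereas $\int_\Sigma\chi(f^*)=2d|\Sigma|$ for some $d=d(\mathcal M)>0$. Hence
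$$\int_\Sigma|g-f^*|\ge2d|\Sigma| .$$
Let $\Lambda\ge\operatorname{Lip}f^*$ be large and let $f\in\mathscr F(g,\Lambda)$. For $0\le\ell\le d/(2\Lambda)$,
$$\int_\Sigma|f-f^*|(\mathbf x-\ell\mathbf n)\ge d|\Sigma| .$$
On this collar, normal coordinates have Jacobian at least $\frac12$. The Cauchy–Schwarz inequality and integration in $\ell$ give $\|f-f^*\|^2_{L^2}\ge d^3|\Sigma|/(4\Lambda)$. The lower bound follows from (2.2).

For the upper bound, use the coordinates $\boldsymbol\omega=\mathbf y/|\mathbf y|$ and $\zeta=1-|\mathbf y|^3$ on the ball. In them, volume is $\frac13\,d\boldsymbol\omega\,d\zeta$. Every orientation-preserving diffeomorphism of $\mathbb S^2$ is isotopic to the identity [17]. So there is a diffeomorphism $\Psi$ of the shell $\{0\le\zeta\le\frac12\}$ that equals $g\circ(f^*)^{-1}$ on the outer sphere and the identity on the inner sphere.

By [7], every smooth positive function of mean one on the shell is the Jacobian of a diffeomorphism fixing the boundary pointwise. Let $\Theta$ be such a diffeomorphism for the function $\det D\Psi$. Replacing $\Psi$ by $\Psi\circ\Theta^{-1}$, we may assume that $\Psi$ preserves volume.

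Conjugate $\Psi$ by $\zeta\mapsto\varepsilon\zeta$ and extend it by the identity. This gives a volume-preserving homeomorphism $\Psi_\varepsilon$ of $\mathbb B^3$ with Lipschitz constant $O(1/\varepsilon)$. The map $\Psi_\varepsilon\circ f^*$ has boundary values $g$ and differs from $f^*$ on a set of volume $O(\varepsilon)$. Taking $\varepsilon$ to be a large fixed multiple of $1/\Lambda$ and using (2.2) proves the upper bound.

Finally, a continuous minimizer would equal $f^*$ by (2.2), which is impossible because $g\ne f^*|_\Sigma$. ∎

Since $c_1$ does not depend on $g$, the loss cannot be removed by rotating the boundary map or by choosing a better area-preserving one.

## 6. Planar domains

In this section $\mathcal M\subset\mathbb R^2$ has area $\pi$, the target is the unit disk, and $\sigma$ is the ratio of arc lengths.

### 6.1. Rigidity of regular domains

**Theorem 6.1.** *A regular planar domain with constant $\sigma$ is a disk.*

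*Proof.* The computations of Section 3 apply with the direction $\mathbf e_2$ omitted, so that $G$, $A$, $K$ and $N=s$ are scalars. The last term of (3.4) is absent, and $1+s^{-2}$ in (3.5) becomes $s^{-2}$. For constant $\sigma$, the identity reads
$$\int_{\mathcal M}Q+\int_\Sigma\Big[\frac{(K-\sigma s)^2}\sigma+\sigma(s^{-2}-s^2)+2\,\mathbf t^\top A\mathbf t\Big]=0 .$$
Formula (4.2) becomes $\int_\Sigma\mathbf t^\top A\mathbf t=\int_\Sigma s\tan^2\alpha\,K\ge0$. Hence $s\equiv1$, $K=\sigma$ and $Q\equiv0$. Since $K=1/(s\sigma)$, we get $\sigma=1$ and $H=I$. ∎

### 6.2. Failure of rigidity for cusped domains

**Theorem 6.2.** *For every sufficiently large $c$, there is a Jordan domain of area $\pi$ and perimeter $2\pi c$ with the following properties. It is bounded by two $C^1$ arcs meeting in two cusps. Its OMT map onto the disk is a homeomorphism of the closed domains, and $\sigma\equiv c$ on both arcs.*

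*Proof.* We use the classical representation of solutions of $\det D^2v=1$ by conjugate harmonic functions; see Jörgens [12]. Write $c=\cot\lambda$ with $\lambda>0$ small.

*Step 1: a harmonic map with a prescribed ratio of derivatives.* Let $X^j_\beta$ be the space of functions $h$ on $\mathbb R$ for which both $e^{\beta\tau}h$ and $e^{-\beta\tau}h$ lie in the Sobolev space $W^{j,2}(\mathbb R)$. The space $X^1_{1/2}$ is a Banach algebra embedded in $L^1\cap L^\infty$. We scale its norm so that $\|h\|_\infty\le\|h\|$. For real even $h$ with $\|h\|\le\frac12$, put
$$\varphi(\tau)=\tau+\int_0^\tau h,\qquad a=\tanh\varphi,\qquad b=\operatorname{sech}\varphi .$$
Let $\mathbf y=(y_1,y_2)$ be the bounded harmonic map on the strip $\{(\tau,\eta):|\eta|<\lambda\}$ with $\mathbf y(\tau,\pm\lambda)=(a,\pm b)$. Write $\mathsf D=-i\partial_\tau$. On the line $\eta=\lambda$,
$$|\partial_\tau\mathbf y|=(1+h)b,\qquad \partial_\eta y_1=-i\tanh(\lambda\mathsf D)\,a',\qquad \partial_\eta y_2=\mathsf D\coth(\lambda\mathsf D)\,b .$$
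Hence $\partial_\eta\mathbf y=cb\,(R_1,\,1+R_2)$ on this line, where
$$R_1=-i\tan\lambda\,\cosh\varphi\;\tanh(\lambda\mathsf D)\,a',\qquad R_2=\cosh\varphi\;m_\lambda(\mathsf D)(b-b''),$$
$$m_\lambda(k)=\frac{(\tan\lambda)\,k\coth(\lambda k)-1}{1+k^2}.$$

The numerator of $m_\lambda$ vanishes at $k=\pm i$. Its derivative is $O(\lambda)$ on $|\operatorname{Im}k|\le2$, because $(z\coth z)'$ is bounded on $|\operatorname{Im}z|\le1$. So $m_\lambda$ is holomorphic on $|\operatorname{Im}k|\le2$ and satisfies $|m_\lambda(k)|\le C\lambda/(1+|k|)$ there. Shifting the Fourier contour to $\operatorname{Im}k=\pm\frac32$ shows that $m_\lambda(\mathsf D):X^0_{3/2}\to X^1_{3/2}$ has norm $O(\lambda)$. In the same way, $\tanh(\lambda\mathsf D)$ is uniformly bounded on $X^1_{3/2}$.

The linear map $h\mapsto\varphi-\tau$ is bounded into $W^{1,\infty}$, so $b$ is comparable to $e^{-|\tau|}$. Moreover,
$$a'=(1+h)b^2,\qquad b-b''=b\,\big[-2h-h^2+h'a+2(1+h)^2b^2\big].$$
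Thus $a'\in X^1_{3/2}$ and $b-b''\in X^0_{3/2}$ are bounded Lipschitz functions of $h$. The same holds for multiplication by $\cosh\varphi$, as an operator from $X^1_{3/2}$ to $X^1_{1/2}$. Consequently $R_1,R_2\in X^1_{1/2}$ have norms and Lipschitz constants $O(\lambda)$. Both are real; $R_1$ is odd and $R_2$ is even.

For small $\lambda$, the map
$$h\longmapsto\sqrt{R_1^2+(1+R_2)^2}-1$$
is therefore a contraction of the set of real even $h$ with $\|h\|\le\frac12$. At its fixed point, by symmetry in $\eta$,
$$|\partial_\eta\mathbf y|=c\,|\partial_\tau\mathbf y|\qquad\text{on }\eta=\pm\lambda. \tag{6.1}$$

*Step 2: the domain.* Since $a'\in X^1_{1/2}$ and $b\in X^2_{1/2}$, the Fourier representation shows that $D\mathbf y$ is continuous on the closed strip and is $O(e^{-|\tau|/2})$. After its two ends are added, the strip is conformally a closed disk. The map $\mathbf y$ sends its boundary homeomorphically onto the unit circle, preserving orientation.

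The Radó–Kneser–Choquet theorem [8] says that the harmonic extension of such a boundary map is a diffeomorphism of the interiors. Thus $\det D\mathbf y>0$ in the open strip, and $\mathbf y$ is a homeomorphism from the compactified strip onto the closed disk.

As $\mathbf y$ is harmonic, there is a map $\mathbf x$ with $D\mathbf x=\operatorname{cof}D\mathbf y$. By the decay of $D\mathbf y$, it extends continuously to the two ends. The matrix
$$D\mathbf x\,(D\mathbf y)^{-1}=\det(D\mathbf y)\,\big(D\mathbf y\,D\mathbf y^\top\big)^{-1}$$
is symmetric and positive definite, with determinant one. Hence $\mathbf x=\nabla v(\mathbf y)$ for a convex function $v$ on the disk with $\det D^2v=1$.

The map $\nabla v$ is continuous on the closed disk. It is strictly monotone along every chord, so it is injective. Its image $\mathcal M$ is a closed Jordan domain whose interior has area $\pi$. The inverse map is the gradient of the Legendre transform of $v$, so it is the OMT map by Brenier's theorem.

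On $\eta=\pm\lambda$ we have $|\partial_\tau\mathbf x|=|\partial_\eta\mathbf y|$. So (6.1) gives $\sigma\equiv c$, and the perimeter is $2\pi c$. Finally,
$$\partial_\tau\mathbf x=cb\,(1+R_2,\ \mp R_1)\qquad\text{on }\eta=\pm\lambda,$$
where $R_1$ and $R_2$ are small and tend to zero as $|\tau|\to\infty$. The two arcs are therefore $C^1$ graphs with horizontal tangents at their common endpoints, which are cusps. ∎

## 7. Concluding remarks

For a smooth convex solid, the volume-preserving OMT map onto the ball has an area-preserving boundary only when the solid is already a ball. For every other such solid, a frozen area-preserving boundary excludes the optimal map, and the cost approaches its infimum only as the Lipschitz constant blows up. A method that aims at the OMT map uniformly up to the boundary must therefore allow a nonconstant boundary stretch factor.

Our results leave three cases open.

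- Theorem 4.1 does not cover regular nonconvex solids with $\kappa>|\Sigma|/|\mathcal M|$.
- It does not cover nonsmooth solids, including polyhedra. Theorem 6.2 shows that, at least in the plane, singularities can destroy rigidity.
- In dimension $n$, the term $\sigma\sin^2\alpha$ in (3.3) becomes $\sigma\big(\sin^2\alpha-(n-3)\tan^2\alpha\big)$. This is nonnegative for all angles only when $n\le3$, so higher dimensions need a further idea.
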